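# An Inverse Theorem for the Uncertainty Principle over Every Field and the Uniqueness of Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse reconstruction is ambiguous only if some nonzero signal is supported on the missing samples and has a sparse transform. By the uncertainty principle, the product of its two sparsities is at least the length $N$. We describe the signals for which this product is at most $KN$. The description holds over every field and for every finite transitive group of shifts, with transform sparsity read as the dimension spanned by the shifts. Such a signal is a sum of $O(K)$ pieces, each spanning $O(K)$ dimensions under its own subgroup. The pieces occupy $\exp(O(K^{60}))$ orbits of these subgroups, whose total size is at most $3/2$ times that of the support. Both linear bounds have optimal order, and exponential growth is necessary in characteristic two. We deduce an improved uncertainty inequality over all fields. For fixed $K$, we also obtain a polynomial-time uniqueness test, in exact arithmetic, for the DFT of any length.

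## 1. Introduction

Samples of a measured signal are often lost or discarded. When the discrete Fourier transform (DFT) is sparse, they can be restored by searching for the sparsest completion [1, 2]. It then remains to decide whether that completion is the only one.

Stanković and Daković [3] studied this question for $N=2^r$ by varying the missing samples. Their analysis rests on the idea that a variation with a very sparse DFT must come from periodically placed samples, and they suggested extensions to other lengths and transforms. Their test examines one residue class at a time. An example in Section 2 shows that this is not sufficient, because several classes can act together. The underlying question is whether periodicity nevertheless explains every signal that is very sparse in both domains.

A nonzero signal with $w$ nonzero samples and $N_Z$ nonzero DFT values satisfies
$$wN_Z\ge N, \tag{1}$$
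with equality only for a modulated comb [4, 5]. If $N_Z$ is read as the dimension spanned by the shifts of the signal, then (1) holds on every finite group [6], and for every transitive action over every field [7].

For complex signals, stronger inequalities are given in [8, 9] and their equality cases are studied in [10]. On $\mathbb Z_p^2$, Biró and Lev [11] classified the exceptions to $wN_Z\ge3p(p-2)$ and asked about larger multiples of $N$. For complex signals with values $0$ and $1$ on an abelian group, the theorem of Green and Sanders [12] gives a decomposition into boundedly many cosets whenever $wN_Z/N$ is bounded.

Over general fields, orthogonality is unavailable and Fourier minors of prime order may vanish. The refinements of (1) in [7, 13, 14] gain a bounded factor, and [15] treats prime lengths with bounded support size. The problem is relevant to cyclic codes [16, 17] and to the number theoretic transform [18].

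We prove that periodicity explains every signal with $wN_Z\le KN$, for any $K$, any field, and any finite transitive group of shifts. The characteristic may divide the order of the group. All bounds depend on $K$ alone and are at most exponential in a power of $K$.

The proof cuts out one approximately periodic part of the signal and recovers that part exactly from random samples. It adapts five known ideas:

- the area theorem for erasure channels [19, 20];
- the second moment approach to sunflowers [21, 22];
- self-correction by voting [23];
- the use of Haussler's packing theorem [24] to find almost periods [25];
- the translation argument of Amrein and Berthier [26].

Of these, only Haussler's theorem is used without proof.

Section 2 states the results with examples, and Section 3 proves them. Section 4 gives the worst case signals that limit any improvement of the bounds.

## 2. On the Structure of the Missing Samples Variation

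Let the DFT $X(k)$ of a signal $x(n)$ have $s$ nonzero values, and let the samples on a set $\mathbb N_Q$ of $Q$ positions be unavailable. A competing reconstruction of sparsity at most $s$ has the form $x+z$, where $z\neq0$ vanishes outside $\mathbb N_Q$ and $\|Z\|_0\le2s$. The number $\|Z\|_0$ of nonzero DFT values equals the dimension spanned by the cyclic shifts of $z$. This suggests the following setting.

A finite group $G$ acts transitively on a set $\mathbb N$ of $N$ positions. A signal is a function from $\mathbb N$ to a field $\mathbb F$, and its shifts are $(T_az)(n)=z(a^{-1}n)$. We write
$$S=\operatorname{supp}z,\qquad w=|S|,\qquad I=\operatorname{span}\{T_az:a\in G\},\qquad N_Z=\dim I .$$
The letters $C$ and $c$ denote positive absolute constants, which may differ between statements.

**Theorem 1.** *Consider a nonzero signal $z$ with values in any field, on $N$ positions permuted transitively by a finite group $G$. Assume that*
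$$wN_Z\le KN, \tag{2}$$
*where $K\ge1$, and put $D=\exp(CK^{60})$. Then*
$$z=z_1+\dots+z_m,\qquad m\le CK,$$
*with nonzero signals $z_i$ and subgroups $H_i\le G$ such that:*

*(i) the shifts $T_hz_i$, $h\in H_i$, span at most $CK$ dimensions;*

*(ii) the index of $H_i$ in $G$ is at most $DN/w$;*

*(iii) the sets $\Omega_i=H_i\cdot\operatorname{supp}z_i$ satisfy $\sum_i|\Omega_i|\le 3w/2$.*

By (ii), each orbit of $H_i$ has at least $w/D$ points. Hence the sets $\Omega_i$ consist of at most $3D/2$ orbits in total. For cyclic shifts these orbits are residue classes, and (i) says that $z_i$ obeys a linear recurrence of order at most $CK$ along them.

Conversely, any such decomposition gives $wN_Z\le(CK)^2DN$. The theorem therefore characterizes the signals for which $wN_Z/N$ is bounded.

*Example.* On $\mathbb Z_p^2$, the sum of the indicators of $t\le p$ distinct lines through the origin satisfies (2) with $K=t^2$. Its natural pieces belong to $t$ different subgroups.

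On $\mathbb Z_p$, the signal $z(n)=n$ with values in $\mathbb F_p$ satisfies (2) with $K=2$. It is not a short combination of combs, since the only combs there are constants and impulses. This is why (i) is stated in terms of dimension.

*Example.* The full short time Fourier transform of a signal of length $N_0$ lifts to a matrix coefficient of the Heisenberg group of order $N_0^3$. Each value is repeated $N_0$ times up to a phase, and the shifts span at most $N_0$ dimensions. Theorem 1 thus applies, for any window, when the transform is nonzero and has at most $KN_0$ nonzero values.

When no subgroup of suitable order exists, inequality (1) improves.

**Corollary 2.** *Consider a nonzero signal on a group of order $N$, with values in any field. Let $h$ be the largest subgroup order not exceeding $3w/2$, and assume that $h\le w$. Then*
$$wN_Z\ge cN\bigl(\log(w/h)\bigr)^{1/60}. \tag{3}$$
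*In particular, a nonzero cyclic code of prime length $N$, dimension $k$, and minimum distance $d<2N/3$ satisfies $kd\ge cN(\log d)^{1/60}$ over every field.*

*Example.* Let $N=2^t-1$ be prime. The complement of a binary maximal-length sequence has $w=(N-1)/2$ and $N_Z=t+1$ over $\mathbb F_2$. At these lengths, the gain over (1) cannot exceed order $\log w$.

On an abelian group, a *comb* is a character restricted to a coset of a subgroup and extended by zero.

**Corollary 3.** *Consider a finite abelian group and a field containing a primitive root of unity whose order is the exponent of the group. Every signal satisfying (2) is a linear combination of at most $R=\exp(CK^{60})$ combs.*

This covers the DFT in any dimension, the Walsh transform, and number theoretic transforms. It leads to exact versions of both uniqueness checks considered in [3].

**Theorem 4.** *Consider the DFT of any length $N$ over a field with a given primitive $N$th root of unity. Assume that $Q$ samples are missing and that $2sQ\le KN$, where $K\geq1$. Then two signals of sparsity at most $s$ with the same available samples differ by a combination of at most $R$ combs. Each of the following can be decided with $N^{O(R)}$ exact field operations and zero tests:*

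*(a) whether a given signal of sparsity $s$ is the only completion of sparsity at most $s$;*

*(b) whether the available positions distinguish all signals of sparsity at most $s$.*

Algorithm 1 performs the test. Its cost is polynomial for fixed $K$, but the degree is too large for practical use.

> **Algorithm 1: Uniqueness check for Theorem 4.**
>
> **Require:** $\mathbb N_Q$ and $R$. For (a), the transform $X$ and $\sigma=s$. For (b), $X=0$ and $\sigma=2s$.
>
> 1. Go through all sets $\mathcal C$ of at most $R$ combs and all sets $\mathbb K$ of at most $R$ frequencies.
> 2. Solve the linear conditions $z\in\operatorname{span}\mathcal C$, $z=0$ outside $\mathbb N_Q$, and $X(k)+Z(k)=0$ for $k\in\mathbb K$.
> 3. If there is a nonzero solution, take any one. Stop with "not unique" if $\|X+Z\|_0\le\sigma$.
>
> **Output:** "unique" if the search ends without stopping.

*Example.* Take $N=32$ and $\mathbb N_Q=\{0,1,2,16,17,18\}$. The condition in [3, Theorem 1] reads $s<8$. Put $\omega=e^{-j2\pi/32}$ and
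$$Z(k)=(1-\omega^{16k})(\omega^k-\omega)(\omega^k-\omega^3).$$
Then $z$ is supported on $\mathbb N_Q$, and $Z$ has exactly 14 nonzero values. Let $X=-Z$ at seven of them and $X=0$ elsewhere. Both $X$ and $X+Z$ have sparsity 7, so that condition does not guarantee uniqueness. Here $z$ is a combination of three combs on different residue classes modulo 16.

## 3. Proofs of the Theorems and Corollaries

### 3.1. Random Sampling of the Shift Space

At the cost of changing $C$, we may assume that $K$ is an integer larger than a suitable absolute constant. Inequalities between functions of $K$ are understood in this sense. We prove Theorem 1 with $m<14K$, dimensions at most $25K$, and $D=\exp(K^{60})$. Fix
$$\theta=K^{-5},\qquad\varepsilon=K^{-8},\qquad\eta=K^{-41},\qquad\alpha=\eta^2/2 .$$
Sets of positions are measured by $\mu(B)=|B|/w$, so that $\mu(S)=1$. The stabilizer of a position has order $\nu=|G|/N$.

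Let $\mathbb M_\lambda$ contain each position independently with probability $1-e^{-\lambda/w}$. The union of independent copies of $\mathbb M_\lambda$ and $\mathbb M_{\lambda'}$ is a copy of $\mathbb M_{\lambda+\lambda'}$. Moreover,
$$\Pr(\mathbb M_\lambda\cap B=\emptyset)=e^{-\lambda\mu(B)},\qquad \mathbb E|\mathbb M_\lambda\cap B|\le\lambda\mu(B).$$

We will also delete an independent random set $\Delta$ from the sample. For fixed $\Delta$, this has the same effect as conditioning the sample to avoid $\Delta$. Hence the law of $\mathbb M_\lambda\setminus\Delta$ has density
$$\rho(B)=\mathbb E_\Delta\bigl[e^{\lambda\mu(\Delta)}\,1_{B\cap\Delta=\emptyset}\bigr] \tag{4}$$
with respect to the law of $\mathbb M_\lambda$. If $\Delta'$ is an independent copy of $\Delta$, expanding the square gives
$$\mathbb E\,\rho(\mathbb M_\lambda)^2=\mathbb E\,e^{\lambda\mu(\Delta\cap\Delta')}. \tag{5}$$

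A set $B$ *determines* a position $n$ if every element of $I$ that vanishes on $B$ also vanishes at $n$. Let $u(\lambda)$ be the probability that $\mathbb M_\lambda$ does not determine $n$. By transitivity it does not depend on $n$.

**Lemma 5.** *We have $u(\lambda)\le K/\lambda$ and $u(K^2)\le\varepsilon$.*

*Proof.* Let the positions arrive at independent exponential times of rate $1/w$. Those present at time $\lambda$ form $\mathbb M_\lambda$. The dimension of the restriction of $I$ to this set grows by one exactly when an undetermined position arrives. Taking expectations,
$$\frac Nw\int_0^\lambda u(\tau)\,d\tau\le N_Z .$$
Since $u$ is nonincreasing, (2) gives the first claim. The set $\mathbb M_{K^2}$ contains $\lfloor K/2\rfloor$ independent copies of $\mathbb M_{2K}$, so $u(K^2)\le2^{-\lfloor K/2\rfloor}\le\varepsilon$. ∎

The VC dimension of a family of sets is the largest size of a set $Y$ whose intersections with the members of the family give all subsets of $Y$. Haussler's theorem [24] concerns a family of subsets of a finite set $B$ with VC dimension at most $d$. If any two members differ in more than $\beta|B|$ points, where $0<\beta\le1$, then the family has at most $e(d+1)(2e/\beta)^d$ members.

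**Lemma 6.** *Let $\mu(B)\le1$, and assign a shift $S_a$ of $S$ to each element $a$ of a nonempty set $A\subseteq G$. Then $A$ has a subset of at least $e^{-K^2}|A|$ elements, any two of which satisfy $\mu((S_a\triangle S_b)\cap B)\le\alpha$.*

*Proof.* We first show that the shifts of $S$ have VC dimension less than $t=1600K$. Suppose that $|Y|=t$ and that $2^t$ shifts of $z$ realize all possible supports on $Y$. Let $\Delta$ be the support of a uniformly chosen one, and let $\mathbb M=\mathbb M_{40K}$.

In this case $\rho(B')$ equals $e^{40K}$ times the fraction of these shifts that vanish on $B'$. Since $\rho$ is the density of $\mathbb M\setminus\Delta$, the event $\rho(\mathbb M\setminus\Delta)<1/4$ has probability at most $1/4$. Thus, with probability at least $3/4$, at least $2^te^{-40K}/4$ of the shifts vanish on $\mathbb M\setminus\Delta$.

Restrict to $Y$ all elements of $I$ that vanish on $\mathbb M\setminus\Delta$. The resulting dimension is at most $|\mathbb M\cap\Delta|$ plus the number of points of $Y$ not determined by $\mathbb M$. This sum has mean at most $40K+t/40=80K$. It is therefore at most $160K=t/10$ with probability at least $1/2$.

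A space of dimension $d$ on $Y$ has at most $\sum_{i\le d}\binom ti$ zero sets, because the zero set of a member is specified by a basis of the coordinate functionals vanishing on it. For an outcome in both events, we get
$$\tfrac14\,2^te^{-t/40}\le\sum_{i\le t/10}\binom ti\le2^{t/2},$$
which is false.

Now take a maximal family of sets $S_a\cap B$ whose pairwise symmetric differences have measure greater than $\alpha/2$. By Haussler's theorem it has at most $e(t+1)(4e/\alpha)^t\le e^{K^2}$ members. Every $S_a\cap B$ lies within $\alpha/2$ of a member. Group the elements $a$ accordingly and take the largest group. ∎

### 3.2. Admissible Signals

The pieces of $z$ need not belong to $I$. We therefore work with signals that random sampling rarely distinguishes from elements of $I$.

A signal *fits* a set $B$ if it agrees on $B$ with some element of $I$. It is *$\gamma$-admissible* if, for every position $n$, it fits $\mathbb M_{10K}\cup\{n\}$ with probability at least $1-\gamma$. Elements of $I$ are $0$-admissible. Shifts preserve $\gamma$, and in a linear combination the values of $\gamma$ add.

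**Lemma 7.** *If $t$ linearly independent $\gamma$-admissible signals vanish outside $\Omega$, and $t\gamma\le1/10$, then $t\le12.5K\mu(\Omega)$.*

*Proof.* Choose a set $Y$ of $t$ positions on which the signals remain independent. Call $n\in Y$ good if $\mathbb M_{10K}$ determines $n$ and all $t$ signals fit $\mathbb M_{10K}\cup\{n\}$. Each $n$ is good with probability at least $4/5$.

A linear combination vanishing on $\mathbb M_{10K}\cap\Omega$ vanishes on the whole sample, and hence at every good position. So $t$ is at most $|\mathbb M_{10K}\cap\Omega|$ plus the number of positions of $Y$ that are not good. Taking expectations gives $t\le10K\mu(\Omega)+t/5$. ∎

The next lemma removes the errors made when a part is cut out of $z$.

**Lemma 8.** *If $\phi_0$ fits $\mathbb M_{2K^2}$ with probability at least $1-\varepsilon$, then there is a $5\varepsilon$-admissible signal $\phi$ with $\mu\{\phi\ne\phi_0\}\le\varepsilon$.*

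*Proof.* Let $\mathbb M$ and $\mathbb M'$ be independent copies of $\mathbb M_{K^2}$. Suppose that $\phi_0$ fits $\mathbb M$ and that $\mathbb M$ determines $n$. Then all elements of $I$ agreeing with $\phi_0$ on $\mathbb M$ have the same value at $n$. We say that $\mathbb M$ predicts this value.

With probability at least $1-3\varepsilon$, both samples determine $n$ and $\phi_0$ fits their union. They then predict the same value. By independence, some single value is predicted by $\mathbb M$ with probability at least $1-3\varepsilon$. Define $\phi(n)$ to be that value.

Put $B=\{\phi\ne\phi_0\}$. If $\mathbb M'$ meets $B$, choose a point $n$ of the intersection. If $\mathbb M$ then predicts $\phi(n)$, the signal $\phi_0$ does not fit $\mathbb M\cup\mathbb M'$. Therefore
$$1-e^{-K^2\mu(B)}=\Pr(\mathbb M'\cap B\ne\emptyset)\le\frac{\varepsilon}{1-3\varepsilon}\le2\varepsilon ,$$
which gives $\mu(B)\le\varepsilon$.

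Finally, $\phi$ fits $\mathbb M\cup\{n\}$ whenever $\mathbb M$ avoids $B$ and predicts $\phi(n)$. This has probability at least $1-5\varepsilon$. The same bound holds for the smaller sample $\mathbb M_{10K}$. ∎

Define the *depth* of a nonempty set $A\subseteq G$ by
$$\ell(A)=\log\bigl(2\nu w/|A|\bigr).$$
A subgroup $H$ has index $e^{\ell(H)}N/(2w)$, so our aim is to find subgroups of small depth.

**Lemma 9.** *Let $\psi\neq0$ be $1/10$-admissible, with support $U$ of measure at most $2$. Then*
$$A=\{a\in G:\ \mu(aU\cap U)\ge1/(10K)\}$$
*has depth at most $22K$.*

*Proof.* Fix a position $n$. Choose $g$ uniformly among the $\nu|U|$ elements with $gn\in U$, and put $\Delta=g^{-1}U$. The signal $T_{g^{-1}}\psi$ vanishes outside $\Delta$ and is nonzero at $n$. Whenever it fits $\mathbb M_{10K}\cup\{n\}$, the set $\mathbb M_{10K}\setminus\Delta$ does not determine $n$.

Thus $n$ is undetermined with probability at least $0.9$ after the deletion, and at most $0.1$ before it. The Cauchy–Schwarz inequality gives $\mathbb E\rho^2\ge8.1$.

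For an independent copy $g'$ of $g$, we have $\mu(\Delta\cap\Delta')=\mu(g'g^{-1}U\cap U)$. Hence (5) yields
$$8.1\le e+e^{20K}\Pr(g'g^{-1}\in A)\le e+\frac{e^{20K}|A|}{\nu|U|}.$$
Lemma 7 with $t=1$ gives $|U|\ge w/(12.5K)$, and the claim follows. ∎

### 3.3. Extraction of One Periodic Piece

A *piece* consists of a subgroup $H$ and a $5\varepsilon$-admissible signal $\phi$ with two properties:

- the shifts of $\phi$ by $H$ span at most $25K$ dimensions;
- on $\Omega=H\cdot\operatorname{supp}\phi$, we have $\phi(n)=z(n)\ne0$ outside a set of measure at most $\theta$.

The zero signal is allowed, with $\Omega$ empty.

**Lemma 10.** *For every nonempty $A\subseteq G$ there are a piece $(H,\phi)$ and a nonempty set $A_*\subseteq A$ such that $\ell(H)\le\ell(A)+K^{56}$ and*
$$\mathbb E\,\mu\bigl((S\cap a^{-1}bS)\setminus\Omega\bigr)\le\theta , \tag{6}$$
*where $a,b$ are independent and uniform in $A_*$.*

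*Proof.* Put $\Lambda=2K^2$, $r=K^{11}$, and $L=K^{14}$.

*Step 1: A common core.* We find a set of positions $P$ and a subset $A_0\subseteq A$ such that every $a\in A_0$ satisfies
$$\mu(P\setminus aS)\le\eta, \tag{7}$$
$$\Pr_{b\in A_0}\bigl[\mu((aS\cap bS)\setminus P)>\eta\bigr]\le e^{-L}. \tag{8}$$

Start with $P=\emptyset$ and $A_0=A$. If (8) fails for some $a$, put $B=aS\setminus P$ and keep only the elements $b$ with $\mu(bS\cap B)>\eta$. Reduce this set further by Lemma 6, applied to the shifts $bS$ on $B$. Then add $b_1S\cap B$ to $P$, where $b_1$ is any remaining element.

After $j$ rounds we have $\mu(P)\ge j\eta$, and $\mu(P\setminus bS)\le j\alpha$ for every remaining $b$. Hence $j\eta\le1+j\alpha$, so $j\le2/\eta$. The process stops with (7), (8), and $\mu(P)\le2$. Each round keeps a fraction at least $e^{-L-K^2}$, so
$$|A_0|\ge\exp(-4K^{55})\,|A| .$$

*Step 2: Cutting out the core.* Let $F(B)$ be the fraction of $a\in A_0$ for which $1_PT_az$ does not fit $B$. We show that $\mathbb EF(\mathbb M_\Lambda)\le\varepsilon/2$.

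Choose $a_1,\dots,a_r$ independently and uniformly in $A_0$, and let
$$\Delta=(a_1S\cup\dots\cup a_rS)\setminus P .$$
On $\mathbb M_\Lambda\setminus\Delta$, each $1_PT_{a_i}z$ equals $T_{a_i}z\in I$. Thus $1_PT_az$ fits this set whenever, on $\mathbb M_\Lambda\cap P$, the signal $T_az$ is a linear combination of the $T_{a_i}z$.

Among $r+1$ vectors in dimension $|\mathbb M_\Lambda\cap P|$, at most $|\mathbb M_\Lambda\cap P|$ lie outside the span of the others. By the symmetry between $a,a_1,\dots,a_r$,
$$\mathbb EF(\mathbb M_\Lambda\setminus\Delta)\le2\Lambda/r=4K^{-9}.$$

It remains to show that the deletion hardly changes the law of the sample. We always have $\mu(\Delta\cap\Delta')\le r$. By (8), this measure is at most $r^2\eta$ except with probability $r^2e^{-L}$. So (5) gives
$$\mathbb E\rho^2\le e^{\Lambda r^2\eta}+r^2e^{\Lambda r-L}\le1+4K^{-17}.$$
Since $\mathbb E\rho=1$, it follows that $\mathbb E|\rho-1|\le2K^{-17/2}$. As $0\le F\le1$,
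$$\mathbb EF(\mathbb M_\Lambda)\le4K^{-9}+2K^{-17/2}\le\varepsilon/2 .$$
Consequently, for at least half of the $a\in A_0$, the signal $1_PT_az$ fits $\mathbb M_\Lambda$ with probability at least $1-\varepsilon$. Let $A_1$ be the set of these elements.

*Step 3: Almost periods.* By (7) and (8), there are $b_1,b_2\in A_0$ such that $P'=b_1S\cap b_2S$ satisfies $\mu(P\triangle P')\le3\eta$. For each $a\in A_0$, the set $a^{-1}P$ then differs from $S\cap a^{-1}P'$ in measure at most $4\eta$.

Apply Lemma 6 twice, starting from $A_1$ and taking $B=S$. Use first the shifts $a^{-1}b_1S$ and then the shifts $a^{-1}b_2S$. We obtain $A_*\subseteq A_1$ with $|A_*|\ge\frac12e^{-2K^2}|A_0|$ and
$$\mu(a^{-1}P\,\triangle\,b^{-1}P)\le8\eta+2\alpha\le9\eta\qquad(a,b\in A_*). \tag{9}$$

Fix $a_0\in A_*$ and put $V=a_0^{-1}P$. The signal $1_Vz$ is a shift of $1_PT_{a_0}z$, so Lemma 8 corrects it to a $5\varepsilon$-admissible signal $\phi$. Let $U$ be the support of $\phi$. Using (7), we have $\mu(U)\le1+\varepsilon$ and $\mu(U\triangle V)\le2\varepsilon$. Also, $\phi=z\ne0$ on $V$ outside a set of measure at most $2\varepsilon$.

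The set $\Gamma=\{a^{-1}a_0:a\in A_*\}$ contains the identity. By (9),
$$\mu(gU\setminus U)\le4\varepsilon+9\eta\le5\varepsilon\qquad(g\in\Gamma). \tag{10}$$

*Step 4: An exact subgroup.* Put $t=25K+1$. Let $I_j$ be the span of the shifts of $\phi$ by products of $j$ elements of $\Gamma$. These spaces increase with $j$.

By (10), a product $g$ of $t$ elements of $\Gamma$ satisfies $\mu(gU\setminus U)\le5t\varepsilon$. Any $t$ of the corresponding shifts therefore vanish outside a set of measure at most $1+\varepsilon+5t^2\varepsilon\le2$. By Lemma 7 they are dependent. Thus $\dim I_t\le25K$, and $I_j=I_{j+1}$ for some $j<t$.

This space is invariant under $\Gamma$. Since $G$ is finite, it is invariant under the subgroup $H$ generated by $\Gamma$, and it contains all shifts of $\phi$ by $H$. It has a basis of fewer than $t$ of the shifts considered above. Hence $\Omega=HU$ satisfies
$$\mu(\Omega\triangle V)\le(5t^2+2)\varepsilon\le\theta/2 . \tag{11}$$
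So $(H,\phi)$ is a piece, and $|H|\ge|A_*|\ge\exp(-K^{56})|A|$.

Finally, the event in (8) has probability at most $2e^{2K^2-L}\le\eta$ when $b$ is drawn from $A_*$. Therefore
$$\mathbb E\,\mu\bigl((S\cap a^{-1}bS)\setminus a^{-1}P\bigr)\le2\eta .$$
By (9) and (11), the left side of (6) is at most $11\eta+\theta/2\le\theta$. ∎

### 3.4. Proof of Theorem 1

We maintain a list of nonzero pieces $(H_i,\phi_i)$, initially empty. Let $W$ be the union of their sets $\Omega_i$. The *coverage* of the list is $\mu(S\cap W)$, and its depth is $\sum_i\ell(H_i)$. The list is *separated* if $\mu(\Omega_i\cap\Omega_j)\le\theta$ for all $i\ne j$.

Each $\Omega_i$ has measure at most $2$ and contains an orbit of at least $|H_i|/\nu$ points. Hence $\ell(H_i)\ge0$. By Lemma 7,
$$\mu(S\cap\Omega_i)\ge\frac1{12.5K}-\theta\ge\frac1{13K}.$$
A separated list thus has fewer than $14K$ pieces. Otherwise, $14K$ of them would cover a subset of $S$ of measure at least $14/13-98K^2\theta>1$.

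*Adding a piece.* Suppose that the list is separated and that $\psi=z-\sum_i\phi_i$ is nonzero. This signal is $1/10$-admissible, since $70K\varepsilon\le1/10$.

Outside $W$ we have $\psi=z$. Inside $W$, the signal $\psi$ can be nonzero only on an overlap of two pieces or on the exceptional set of a piece. Its support $U$ therefore satisfies
$$\mu\bigl(U\setminus(S\setminus W)\bigr)\le(14K)^2\theta\le200K^{-3}. \tag{12}$$
In particular $\mu(U)\le2$.

Take $A$ from Lemma 9 and apply Lemma 10. For independent uniform $a,b\in A_*$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\mu(U\cap a^{-1}bU)\ge\frac1w\sum_{n\in U}\Pr(n\in aU)^2\ge\frac{\bigl(\mathbb E\,\mu(aU\cap U)\bigr)^2}{\mu(U)}\ge\frac1{200K^2}.$$
By (12), we can replace the set on the left by $(S\setminus W)\cap a^{-1}bS$ at a loss of at most $400K^{-3}$. Then (6) shows that the new piece satisfies
$$\mu\bigl(\Omega\cap(S\setminus W)\bigr)\ge\frac1{200K^2}-\frac{400}{K^3}-\theta\ge\frac1{400K^2}.$$
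This piece is nonzero. Adding it raises the coverage by at least $1/(400K^2)$ and the depth by at most $2K^{56}$.

*Merging two pieces.* Suppose that two pieces satisfy $\mu(\Omega_1\cap\Omega_2)>\theta$, and put $A=H_1\cap H_2$. Fix a position $n$. For $i=1,2$, the set $\{g:gn\in\Omega_i\}$ has at most $2\nu w$ elements, so it is a union of at most $e^{\ell(H_i)}$ cosets $H_ig$.

These two sets share more than $\theta\nu w$ elements, while a coset of $H_1$ and a coset of $H_2$ share at most $|A|$. Hence
$$\ell(A)\le\ell(H_1)+\ell(H_2)+\log(2/\theta).$$

Apply Lemma 10 to $A$. The set $V=\Omega_1\cup\Omega_2$ is invariant under $A$, and $\mu(V\setminus S)\le2\theta$. Thus $\mu(V\setminus(S\cap a^{-1}bS))\le4\theta$ for all $a,b\in A$. By (6), the new piece satisfies $\mu(V\setminus\Omega)\le5\theta$, and in particular it is nonzero.

Replace the two old pieces by the new one. The coverage falls by at most $5\theta$, and the depth rises by at most $2K^{56}$.

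*Termination.* In each round, add one piece and then merge until the list is separated. A round has fewer than $14K$ merges, so it raises the coverage by at least
$$\frac1{400K^2}-70K\theta\ge\frac1{800K^2}.$$
The coverage cannot exceed $1$. After at most $800K^2$ rounds we therefore have a separated list with $z=\sum_i\phi_i$.

Put $z_i=\phi_i$. There are $m<14K$ pieces, and (i) holds by their definition. The total number of merges does not exceed the number of additions, so the final depth is at most $3200K^{58}\le K^{60}$. Since all depths are nonnegative, this proves (ii). Separation gives
$$\sum_i\mu(\Omega_i)\le1+m\theta+\binom m2\theta\le\frac32 ,$$
which is (iii). ∎

### 3.5. Proof of Corollary 2

Apply Theorem 1 with $K=wN_Z/N$, which is at least $1$ by (1). The set $\Omega_1$ contains a coset of $H_1$. So (ii) and (iii) give $w/D\le|H_1|\le3w/2$. Hence $w/h\le\exp(CK^{60})$, which is (3).

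For the code, take a word of weight $d$. Its shifts span at most $k$ dimensions, and $h=1$. ∎

### 3.6. Proof of Corollary 3

Under the assumption on the field, the shifts by $H_i$ are simultaneously diagonalizable. By (i), $z_i$ is a sum of at most $CK$ common eigenvectors, all supported in $\Omega_i$. On each coset of $H_i$, such an eigenvector is a multiple of a character. The sets $\Omega_i$ consist of at most $3D/2$ cosets in total, so $3CKD/2$ combs suffice. Enlarging $C$ gives the stated bound. ∎

### 3.7. Proof of Theorem 4

A nonzero difference $z$ of two completions has $w\le Q$ and $N_Z\le2s$. Corollary 3 gives the first assertion.

In both (a) and (b), uniqueness fails exactly when some nonzero $z$ supported in $\mathbb N_Q$ satisfies $\|X+Z\|_0\le\sigma$. For (b), this follows by splitting the nonzero values of $Z$ into two groups of at most $s$. Thus an answer "not unique" is always correct.

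Conversely, suppose that such a $z$ exists. It lies in the span of one of the sets $\mathcal C$. The signals in this span that vanish outside $\mathbb N_Q$ form a space of dimension at most $R$. On that space, the consistent system of all equations $X(k)+Z(k)=0$ satisfied by $z$ is equivalent to at most $R$ of them. For this choice of $\mathbb K$, every nonzero solution has at least the same zeros, and the algorithm stops.

There are at most $N^3$ combs, so the search uses $N^{O(R)}$ operations. ∎

## 4. The Worst Case Signals

Three signals show that the bounds of Theorem 1 have the right form, apart from the constants and the exponent 60.

### 4.1. Number of Pieces

Let $G$ be the group of all permutations of $N$ positions, and let $z$ have $w=K$ nonzero samples. Then (2) holds. The subgroup $H_i$ preserves $\Omega_i$, so its index is at least $\binom N{|\Omega_i|}$, where $|\Omega_i|\le3K/2$. When $N$ is large in terms of $K$, condition (ii) forces $|\Omega_i|=1$. At least $K$ pieces are needed.

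### 4.2. Dimension of a Piece

Let $N$ be a prime larger than $D$. Let $z$ be a complex signal with $K$ nonzero DFT values and no zero sample. Condition (ii) forces $H_i=\mathbb Z_N$, and (iii) then allows only one piece. Its shifts span $K$ dimensions.

### 4.3. Size of the Subgroups

On $G=\mathbb Z_2^t\times\mathbb Z_2^t$, consider the signal
$$z(n_1,n_2)=n_1\cdot n_2\in\mathbb F_2 .$$
Here $N=4^t$ and $w=(4^t-2^t)/2$. Every shift differs from $z$ by an affine function, so $N_Z\le2t+2$. Thus (2) holds with $K=t+1$.

In a decomposition satisfying (iii), the cosets forming the sets $\Omega_i$ cover $S$ and have total size at most $3w/2$. Hence some coset $V$ of some $H_i$ has $|V\cap S|\ge2|V|/3$.

All unnormalized Walsh coefficients of the real signal $(-1)^z$ have modulus $2^t$, and $1_V$ is an average of signed Walsh functions. Therefore
$$\frac{|H_i|}3\le\Bigl|\sum_{n\in V}(-1)^{z(n)}\Bigr|\le2^t .$$
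Condition (ii) requires $|H_i|\ge w/D$, so
$$D\ge\frac{2^{K-1}-1}{6}.$$
No subexponential function of $K$ can replace $D$ in Theorem 1.

## 5. Conclusion

Over every field and for every finite transitive group of shifts, a signal within a factor $K$ of the uncertainty bound splits into $O(K)$ pieces, each of dimension $O(K)$ under a large subgroup. For the DFT with bounded $sQ/N$, every ambiguity in the reconstruction is consequently a combination of boundedly many combs, and uniqueness can be decided with polynomially many exact operations.

Two quantitative questions are not settled here. The best exponent of $K$ in $\log D$ lies between 1 and 60, and we have not tried to optimize it. The signals of Section 4 also do not decide whether the number of combs in Corollary 3 must grow exponentially.
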